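# The Price of Symmetrization in Distance-Restricted Folklore Weisfeiler-Leman GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The $d$-DRFWL(2) GNNs of Zhou, Feng, Wang and Zhang count cycles of length up to $\min\{3d,7\}$ by passing messages among nearby node pairs. Their theory concerns ordered pairs, whereas their implementation is *symmetrized*: it identifies $(u,v)$ with $(v,u)$. They observe that this simplification preserves the counts of unlabeled cycles. We determine how far the observation extends. First, the loss in discriminative power can be as large as possible. We construct $n^{\Omega(n)}$ non-isomorphic graphs with two edge labels that the implemented model cannot tell apart and on which it sees at most five colors, while 2-DRFWL(2) gives all $n^2$ pairs different colors. Second, we find the exact cycle counting power of symmetric messages for every distance bound and every number of edge labels. At node level, the limit of 7 drops to 5 with two labels and to 3 with four labels. With arbitrary labels, node-level homomorphism counting shrinks from all patterns of treewidth two to those with no cycle longer than a triangle. Finally, we give unlabeled graphs that 1-DRFWL(2) separates but no symmetrized network does, at any distance bound. All lower bounds hold for arbitrary depth and width.

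## 1 Introduction

The ability to count cycles is a standard measure of the expressive power of graph neural networks (GNNs) [3, 10]. The FWL(2) test counts cycles of length at most 7 [1, 9], but it stores a color for every ordered pair of nodes. Zhou et al. [18] showed that pairs at distance at most $d$ suffice for cycles of length at most $\min\{3d,7\}$. Their main application is to molecules, whose edges are labeled by bond types.

The network trained in most of their experiments makes a second simplification [18, Appendix E.1]. It satisfies $h_{uv}=h_{vu}$, and the message sent through a node $w$ depends on the two states only through $h_{uw}+h_{wv}$. The authors remark that their proofs for $d=2$ respect this symmetry, and state that the same can be checked for $d=1,3$.

One might expect much more to be true. The input graph is undirected, and once $u$ and $v$ have different colors, those colors orient the pair. This leads to our question: **how much of the power of $d$-DRFWL(2) survives symmetrization?**

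The difficulty is easiest to see with matrices. If $X$ and $Y$ are symmetric pair features, FWL(2) computes $XY$. Symmetric messages compute only the *Jordan product* $XY+YX$. Powers of one adjacency matrix commute, which explains why unlabeled cycles are safe. Adjacency matrices of different bond types need not commute, and we show that their commutator can carry enough information to identify every node.

**Main contributions.**

1. We show that symmetric messages can stabilize at **five colors** on graphs where 2-DRFWL(2) reaches **$n^2$ colors**. Without a distance bound, five is the smallest number for which an unbounded gap can occur (Theorem 3.1).
2. We show that on unlabeled graphs, **no symmetrized network matches even 1-DRFWL(2)** (Theorem 3.2).
3. We determine the **exact counting power** of symmetric messages:
   - for cycles, at node and graph level, for every $d$ and every number of labels (Theorem 4.1);
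   - for homomorphisms from all connected patterns, when labels are unrestricted (Theorem 4.3).

## 2 Preliminaries

### 2.1 Notations

Graphs are finite, simple and undirected. Each edge carries one label from $[q]=\{1,\dots,q\}$, and $q=1$ is the unlabeled case. We write $A_a$ for the adjacency matrix of label $a$, $\circ$ for the entrywise product, and $\operatorname{diag}(X)$ for the node function $u\mapsto X(u,u)$.

For a word $\omega=a_1\cdots a_k$ with $k\ge3$, let $C_\omega(u)$ be the number of sequences of distinct nodes $u=v_0,v_1,\dots,v_{k-1}$ such that $\{v_{i-1},v_i\}$ has label $a_i$ for all $i\in[k]$, where $v_k=u$. For a labeled pattern $F$, $\hom(F,G)$ counts label-preserving homomorphisms. If $F$ is rooted, $\hom(F,u)$ counts those sending the root to $u$.

A *triangular cactus* is a connected graph whose blocks are edges and triangles. Equivalently, it has no cycle of length at least 4. The *diamond* is a 4-cycle with one chord.

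**Definition 2.1.** A model *determines* a node function if any two nodes that it cannot distinguish, possibly in different graphs, have the same value. Graph functions are treated likewise. The model *node-level counts $q$-labeled $k$-cycles* if it determines $C_\omega$ for every $\omega\in[q]^k$. It *graph-level counts* them if it determines every $\sum_u C_\omega(u)$.

For $q=1$ this is the definition used in [18].

### 2.2 $d$-DRFWL(2) tests and GNNs

Let $d\in\{1,2,\dots,\infty\}$. The $d$-DRFWL(2) test colors the ordered pairs at distance at most $d$. The initial color records the distance and, for an edge, its label. The update is

$$W^{(t)}(u,v)=\mathrm{HASH}\Big(W^{(t-1)}(u,v),\ \{\!\!\{\,(W^{(t-1)}(u,w),W^{(t-1)}(w,v))\,\}\!\!\}_w\Big),\tag{1}$$

where HASH is injective and $w$ ranges over the nodes within distance $d$ of both $u$ and $v$. A node $u$ is represented by the stable color of $(u,u)$, and a graph by the multiset of stable colors. When $d$ is at least the diameter, the test is FWL(2).

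We use the standard fact that the stable color classes of FWL(2) span the *coherent closure*. This is the smallest space of matrices that contains $I$, the all-ones matrix $J$ and all $A_a$, and is closed under transposition, matrix product and $\circ$.

A $d$-DRFWL(2) GNN replaces colors by states $h_{uv}^{(t)}$ and hashing by learnable message, aggregation and update functions. Following [18], it is **symmetrized** if $h^{(t)}_{uv}=h^{(t)}_{vu}$ always holds.

## 3 Distance-restricted Jordan tests

### 3.1 $d$-JWL tests

The **$d$-Jordan-Weisfeiler-Leman test**, or **$d$-JWL**, is obtained from (1) by replacing each ordered pair of colors with the unordered pair

$$\{\!\!\{\,W^{(t-1)}(u,w),\ W^{(t-1)}(w,v)\,\}\!\!\}.$$

For $d=\infty$ this is the Jordan stabilization of algebraic combinatorics [2, 14].

By induction on the layers, $d$-JWL bounds every network whose layers have the form

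$$h_{uv}\leftarrow f\Big(h_{uv},\ \sum_w m(h_{uw},h_{wv})\Big),\qquad m(x,y)=m(y,x),\tag{2}$$

where states record distances. Conversely, injective choices of the sum and of $f$ reproduce the test [16, Lemma 5].

With sum aggregation, the implementation in [18, Appendix E.1] has the form (2). Its message is a function of $h_{uw}+h_{wv}$, and the linear map applied afterwards depends only on the multiset of the three distances. General symmetrized networks are more powerful than (2), since they may use the order of a pair within a layer and discard it afterwards.

### 3.2 Discriminative power

**Theorem 3.1.** *For infinitely many $n$, there is a family of $n^{\Omega(n)}$ pairwise non-isomorphic graphs with $n$ nodes and two edge labels such that:*

1. *for every $d$, the $d$-JWL test has at most five stable colors on the family and distinguishes no two members;*
2. *on each member, 2-DRFWL(2) assigns distinct colors to all $n^2$ pairs, and hence it distinguishes all members.*

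*There are also arbitrarily large unlabeled graphs on which every $d$-JWL test has at most ten stable colors, while FWL(2) has at least $n^2/4$.*

The number five cannot be lowered for $d=\infty$. By [14, Theorem 3.1], a stable $\infty$-JWL coloring with at most four colors spans the symmetric part of a coherent algebra. That algebra has dimension at most eight, so FWL(2) then has at most eight colors.

The next result applies to all symmetrized networks.

**Theorem 3.2.** *There are two unlabeled graphs that 1-DRFWL(2) distinguishes, but that no symmetrized $d$-DRFWL(2) GNN distinguishes for any $d\le\infty$.*

Thus a larger distance bound cannot compensate for symmetrization. Both theorems are proved in Appendix B.

## 4 The cycle counting power of $d$-JWL tests

**Theorem 4.1.** *Let $1\le d\le\infty$ and $k\ge3$. Each test below counts $q$-labeled $k$-cycles if and only if $k\le\min\{3d,K\}$, where $K$ is the corresponding entry.*

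| Test and level | $q=1$ | $q=2,3$ | $q=4$ | $q\ge5$ |
|---|---|---|---|---|
| $d$-DRFWL(2), either level | 7 | 7 | 7 | 7 |
| $d$-JWL, graph level | 7 | 5 | 5 | 4 |
| $d$-JWL, node level | 7 | 5 | 3 | 3 |

The first column confirms the remark of [18], including the case $d=3$ stated there without proof. The second shows that the guarantee for 6-cycles fails as soon as there are two bond types. With four bond types, the failure for 4-cycles occurs on graphs with 16 nodes and degree 4.

With five or more labels, general symmetrized networks recover very little.

**Theorem 4.2.** *Let $d\ge2$ and $q\ge5$. At either level, symmetrized $d$-DRFWL(2) GNNs count $q$-labeled $k$-cycles if and only if $k\le4$.*

We next consider arbitrary patterns. FWL(2) determines the homomorphism counts of all labeled patterns of treewidth at most two [7, 12]. The corresponding class for $d$-JWL is much smaller.

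**Theorem 4.3.** *Let $d\ge2$ and let $F$ be a connected graph with any choice of root.*

1. *$d$-JWL determines $\hom(F,u)$ for every edge labeling of $F$ if and only if $F$ is a triangular cactus.*
2. *$d$-JWL determines $\hom(F,G)$ for every edge labeling of $F$ if and only if $F$ is a triangular cactus or the 4-cycle.*

The test does determine some *sums* of counts whose terms it cannot separate. As a result, it has no homomorphism expressivity in the sense of [17].

**Proposition 4.4.** *For no $d$ is $d$-JWL equivalence of graphs with two edge labels the same as equality of homomorphism counts from some class of labeled patterns.*

Appendix C contains the proofs for this section.

## 5 Related works

**The counting power of GNNs.** Fürer [9] and Arvind et al. [1] established the limit of 7 for FWL(2). General characterizations through homomorphisms are given by Dvořák [7], Lanzinger and Barceló [12], Zhang et al. [17], and Zhou and Zhang [19]. These results concern ordered tuples. Morris et al. [13] use unordered tuples, and Damke et al. [6] analyze the limitations of their 2-GNN. That model does not pair the two sides of a triangle, whereas all models considered here do.

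**Jordan schemes.** The closest earlier work is by Klin, Muzychuk and Reichard [11, 14]. Answering a question of Cameron [2], they constructed Jordan schemes that are not symmetrizations of coherent configurations. This already shows that $\infty$-JWL can stop refining before FWL(2) on edge-colored complete graphs.

Their rank-five family uses the Wallis–Fon-Der-Flaass construction [8, 15]. Our constructions in Appendices A.3 and B.1 follow the same template. The additional step in B.1 is to combine the quadratic character with arbitrary permutations of a large prime field, which lets us force the coherent closure to be the full matrix algebra. To our knowledge, this extreme gap, the lower bounds for general symmetrized networks, and the counting thresholds are new.

**Jordan algebras.** Our positive results use a theorem of Cohn [4]. The anticommuting matrices of Appendix A.2 are the classical Jordan–Wigner matrices, a standard source of symmetric products that are not Jordan polynomials.

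## 6 Conclusion and limitations

Symmetrization preserves unlabeled cycle counts, but it can lose labeled cycles and every distinction between nodes. Keeping both orientations of each pair removes these losses and at most doubles the number of stored states.

Our counterexamples are highly regular and are not molecules, so they do not predict benchmark accuracy. As in [18], the positive results allow arbitrary message and update functions. For general symmetrized networks with two, three or four labels, we leave the exact cycle thresholds open.

## References

[1] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler-Leman invariance: Subgraph counts and related graph properties. *J. Comput. Syst. Sci.* 113, 2020.

[2] P. J. Cameron. Coherent configurations, association schemes and permutation groups. In *Groups, Combinatorics and Geometry*, 2003.

[3] Z. Chen, L. Chen, S. Villar, J. Bruna. Can graph neural networks count substructures? *NeurIPS*, 2020.

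[4] P. M. Cohn. On homomorphic images of special Jordan algebras. *Canad. J. Math.* 6, 1954.

[5] R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.

[6] C. Damke, V. Melnikov, E. Hüllermeier. A novel higher-order Weisfeiler-Lehman graph convolution. arXiv:2007.00346.

[7] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

[8] D. G. Fon-Der-Flaass. New prolific constructions of strongly regular graphs. *Adv. Geom.* 2, 2002.

[9] M. Fürer. On the combinatorial power of the Weisfeiler-Lehman algorithm. *CIAC*, 2017.

[10] Y. Huang, X. Peng, J. Ma, M. Zhang. Boosting the cycle counting power of graph neural networks with I²-GNNs. *ICLR*, 2023.

[11] M. Klin, M. Muzychuk, S. Reichard. Proper Jordan schemes exist. First examples, computer search, patterns of reasoning. An essay. arXiv:1911.06160.

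[12] M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. *ICLR*, 2024.

[13] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[14] M. Muzychuk, S. Reichard, M. Klin. On Jordan schemes. arXiv:1912.04551.

[15] W. D. Wallis. Construction of strongly regular graphs using affine designs. *Bull. Austral. Math. Soc.* 4, 1971.

[16] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[17] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.

[18] J. Zhou, J. Feng, X. Wang, M. Zhang. Distance-restricted folklore Weisfeiler-Leman GNNs with provable cycle counting power. *NeurIPS*, 2023.

[19] J. Zhou, M. Zhang. Fine-grained expressive power of Weisfeiler-Leman: A homomorphism counting perspective. arXiv:2410.03517.

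## A Jordan configurations

### A.1 Two general lemmas

Let $c$ be a symmetric coloring of $\Omega^2$ in which no color occurs both on and off the diagonal. Let $B_\alpha$ be the indicator matrix of color $\alpha$, and put

$$M_{uv}(\alpha,\beta)=(B_\alpha B_\beta)(u,v).$$

We call $c$ a *Jordan configuration* if $M_{uv}+M_{vu}$ depends only on $c(u,v)$. Equivalently, the span of the $B_\alpha$ is closed under $XY+YX$.

Two Jordan configurations are *similar* if they have the same colors, the same class sizes, and the same value of $M_{uv}+M_{vu}$ for each color. They are *strongly similar* if, in addition, the set $\{M_{uv},M_{vu}\}$ is the same for all pairs of a given color in both. Two graphs are *derived* from the configurations if one common rule assigns a label or "non-edge" to each off-diagonal color.

**Lemma A.1.** *In graphs derived from similar configurations, the $d$-JWL color of $(u,v)$ is one common function of $c(u,v)$. For strongly similar configurations, the same holds for the states of every symmetrized $d$-DRFWL(2) GNN. In each case the two graphs receive the same representation.*

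*Proof.* Let $A$ be the adjacency matrix of all edges. Since $2A^j=AA^{j-1}+A^{j-1}A$, the expansion of $A^j$ in the $B_\alpha$ is the same for both graphs. Hence distances and initial colors are functions of $c$. If the current test colors are functions of $c$, the next color is a function of $c(u,v)$ and $M_{uv}+M_{vu}$. This proves the first claim by induction.

For a network, the next state is $\Psi(c(u,v),M_{uv})$ for some common function $\Psi$. If the network is symmetrized, this also equals $\Psi(c(u,v),M_{vu})$. Every other pair of the same color has one of these two arrays, so it gets the same state.

Finally, equal class sizes give equal readouts. ∎

**Lemma A.2.** *Replace a configuration $c$ on $\Omega$ by the coloring $((u,x),(v,y))\mapsto(c(u,v),x+y)$ on $\Omega\times\mathbb F_2^m$. This preserves being a Jordan configuration, similarity, and strong similarity.*

*Proof.* The entry of the new array at $((\alpha,g),(\beta,h))$ is $M_{uv}(\alpha,\beta)$ if $g+h=x+y$, and is $0$ otherwise. Reversing the pair only replaces $M_{uv}$ by $M_{vu}$. ∎

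### A.2 The sign configurations

Let $s\in\{4,5\}$ and $\varepsilon=\pm1$. In $\mathbb F_2^{s-1}$, let $e_0=0$, let $e_1,\dots,e_{s-1}$ be the unit vectors, and let $e_s$ be their sum. Write $P_z$ for the permutation matrix of translation by $z$. Define

$$E_i(x,x+e_i)=(-1)^{x_1+\dots+x_{i-1}}\quad(1\le i<s),\qquad \Gamma(x,x)=(-1)^{x_1+\dots+x_{s-1}},$$

with all other entries zero. These matrices are pairwise anticommuting symmetric involutions. Put $E_0=I$ and

$$E_4=\varepsilon E_1E_2E_3\Gamma\quad\text{if }s=4,\qquad E_5=\varepsilon E_1E_2E_3E_4\quad\text{if }s=5.$$

A product of four anticommuting symmetric involutions is a symmetric involution that anticommutes with each factor. Moreover, $E_s$ is supported on the pairs with $x+y=e_s$, and

$$E_1\cdots E_s=-\varepsilon\Gamma\quad\text{if }s=4,\qquad E_1\cdots E_s=\varepsilon I\quad\text{if }s=5.\tag{3}$$

Define a coloring $S_s^\varepsilon$ on $\mathbb F_2^{s-1}\times\{\pm1\}$ as follows. The pair $((x,\sigma),(y,\tau))$ has color $(i,\sigma\tau E_i(x,y))$ if $x+y=e_i$ for some $0\le i\le s$. Otherwise it has color $x+y$. When $s=4$ and $x+y$ has even weight, the color also records $\Gamma(x,x)=\Gamma(y,y)$.

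**Lemma A.3.** *$S_4^+$ and $S_4^-$ are similar Jordan configurations. $S_5^+$ and $S_5^-$ are strongly similar.*

*Proof.* Write $P\oplus E$ for the matrix with entries $\frac12(P(x,y)+\sigma\tau E(x,y))$. Such matrices multiply componentwise.

For $s=5$, the indicator matrices are $P_{e_i}\oplus(\pm E_i)$ and, for the remaining $z$, $2P_z\oplus0$. Their span is

$$\operatorname{span}\{P_z\}\oplus\operatorname{span}\{I,E_1,\dots,E_5\}.$$

Every product $B_\alpha B_\beta$ is a linear combination of indicator matrices and the matrices $0\oplus E_iE_j$ with $1\le i<j\le5$. The coefficients do not depend on $\varepsilon$. Each $0\oplus E_iE_j$ is antisymmetric, with entries $\pm\frac12$ where $x+y=e_i+e_j$ and zero elsewhere. These ten sums are distinct. So $M_{uv}$ is determined by the color and at most one sign, and reversing the pair reverses that sign. This is strong similarity.

For $s=4$, the indicators of even-weight colors are further multiplied by $\frac12(I\pm\Gamma)$ in both components. The first component of the span then consists of all symmetric matrices in the algebra generated by $\Gamma$ and the $P_z$. The second is $\operatorname{span}\{I,\Gamma,E_1,\dots,E_4\}$. Both are closed under $XY+YX$, with multiplication rules independent of $\varepsilon$. ∎

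Give color $(i,+)$ the label $i$, for $i\in[s]$. Each label is a perfect matching, so exactly one walk from $(x,\sigma)$ reads $12\cdots s$. Its first $s$ nodes have distinct first coordinates, and it ends at $(x,\sigma\cdot(E_1\cdots E_s)(x,x))$. Therefore

$$C_{12\cdots s}((x,\sigma))=\tfrac12\big(1+(E_1\cdots E_s)(x,x)\big).\tag{4}$$

By (3), changing $\varepsilon$ changes this count at every node. For $s=5$ it also changes the total, from 32 to 0.

### A.3 The ternary configurations

Define $T^\varepsilon$ on $\mathbb F_2^2\times\mathbb F_3^2$, and call the sets $\{g\}\times\mathbb F_3^2$ *cells*. The color of $((g,x),(h,y))$ is:

| $g+h$ | $00$ | $10$ | $01$ | $11$ |
|---|---|---|---|---|
| color | $\{\pm(y-x)\}$ | $(\mathrm I,\ x_1+y_1)$ | $(\mathrm{II},\ \varepsilon(x_2+y_2))$ | $\star$ |

**Lemma A.4.** *$T^+$ and $T^-$ are similar Jordan configurations.*

*Proof.* We list the unordered pairs $\{c(u,w),c(w,v)\}$, one cell of $w$ at a time.

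Suppose $u,v$ share a cell and differ by $\delta$. The contribution of that cell depends only on $\pm\delta$. The cell of type I contributes the pairs $\{t,t+\delta_1\}$ for $t\in\mathbb F_3$, three times each. This multiset depends only on whether $\delta_1=0$. The same holds for type II with $\varepsilon\delta_2$. The last cell contributes only $\{\star,\star\}$.

Suppose $c(u,v)=(\mathrm{II},t)$. The cells of $u$ and of $v$ each contribute $\{\{\pm\delta\},(\mathrm{II},t+\varepsilon\delta_2)\}$ for all $\delta$. Substituting $-\delta$ for $\delta$ removes the dependence on $\varepsilon$. The other cells pair $\star$ with uniformly distributed colors of type I. The case $c(u,v)=(\mathrm I,t)$ is the same.

Suppose $c(u,v)=\star$. The cells of $u$ and $v$ contribute $\{\{\pm\delta\},\star\}$ for all $\delta$. Each other cell contributes every pair $\{(\mathrm I,t),(\mathrm{II},t')\}$ once. ∎

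Derive graphs $G^\varepsilon$ by giving label $a$ to the colors $\{\pm(1,1)\},(\mathrm I,0),(\mathrm{II},0)$, and label $b$ to $(\mathrm I,1),(\mathrm{II},1)$. Write $A,B$ for the label matrices. Consider the homomorphism counts of two labeled diamonds:

$$\mathrm{cis}=\sum_{u,v}\big(A\circ(AB)\circ(AB)\big)(u,v),\qquad \mathrm{trans}=\sum_{u,v}\big(A\circ(AB)\circ(BA)\big)(u,v).$$

Each node has six $a$-edges to other cells, and $AB=BA=1$ on each of them. Within a cell,

$$(AB)(u,u+\delta)=3\cdot\mathbf 1[\delta_1=1]+3\cdot\mathbf 1[\varepsilon\delta_2=1].$$

For $\delta=\pm(1,1)$, the two values are $6,0$ in $G^+$ and $3,3$ in $G^-$. Summing over the 36 nodes gives

$$(\mathrm{cis},\mathrm{trans})(G^+)=36\cdot(42,6),\qquad(\mathrm{cis},\mathrm{trans})(G^-)=36\cdot(24,24).\tag{5}$$

## B Proofs of theorems in Section 3

### B.1 Proof of Theorem 3.1

**Construction.** Let $p\equiv3\pmod4$ be a sufficiently large prime, in particular $p>300$. Let $\chi$ be the quadratic character of $\mathbb F_p$, so $\chi(0)=0$ and $\chi(-1)=-1$. The nodes form $p+2$ *planes* $V_i=\{i\}\times\mathbb F_p^2$, for $0\le i\le p+1$. Thus $n=p^2(p+2)$.

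For each $i$, assign the $p+1$ linear forms $x_1$ and $x_2+\gamma x_1$ ($\gamma\in\mathbb F_p$) bijectively to the indices $j\ne i$. Call the form assigned to $j$ $\ell_{ij}$. Choose permutations $\pi_{ij}$ of $\mathbb F_p$, and put $\lambda_{ij}=\pi_{ij}\ell_{ij}$. Then:

- **(a)** For $j\ne j'$, the map $(\lambda_{ij},\lambda_{ij'})$ is a bijection of $\mathbb F_p^2$.
- **(b)** For $x\ne x'$, exactly one $j$ satisfies $\lambda_{ij}(x)=\lambda_{ij}(x')$.

Use one color for the diagonal and one for distinct nodes of a common plane. Give $((i,x),(j,y))$ with $i\ne j$ the color $\chi(\lambda_{ij}(x)+\lambda_{ji}(y))$. This makes five colors. Color $0$ gets label 1, color $+1$ gets label 2, and all other pairs are non-edges. By (a) and (b), any two nodes have a common neighbor. Hence 2-DRFWL(2) is FWL(2) on these graphs.

**All choices give similar Jordan configurations.** Every node meets each color a fixed number of times, which settles the case $u=v$.

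Let $u\in V_i$ and $v\in V_j$ with $i\ne j$. As $w$ ranges over a third plane, the two arguments of $\chi$ range over $\mathbb F_p^2$, by (a). As $w$ ranges over $V_i$, the argument defining $c(w,v)$ takes each value $p$ times, and the node $w=u$ accounts for one occurrence of the color $c(u,v)$. The same holds for $V_j$. All these contributions depend only on $c(u,v)$.

Let $u=(i,x)$ and $v=(i,x')$ be distinct, and put $\delta_j=\lambda_{ij}(x')-\lambda_{ij}(x)$. The contribution of $V_i$ is fixed. The plane $V_j$ contributes the pairs $\{\chi(t),\chi(t+\delta_j)\}$ for $t\in\mathbb F_p$, each $p$ times. This multiset of unordered pairs is unchanged if $\delta_j$ is negated or multiplied by a nonzero square. Since $-1$ is a nonsquare, it is the same for all $\delta_j\neq0$. By (b), exactly one $\delta_j$ vanishes.

Lemma A.1 now gives part 1, for any choice of permutations.

**What ordered pairs see.** These counts show that

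$$(A_1A_2+A_2A_1)(u,v)=\begin{cases}0&\text{if }u=v,\\ p^2&\text{if }u\ne v\text{ share a plane},\\ p(p-1)&\text{otherwise.}\end{cases}\tag{6}$$

So FWL(2) recognizes pairs in a common plane. For such a pair, it also determines

$$\kappa(u,v):=\frac1p(A_1A_2-A_2A_1)(u,v)=\sum_{j\ne i}\chi(\delta_j).$$

**Choice of permutations.** Call a choice *good* if $|\kappa|\le p/2$ throughout every $V_i$ with $i\ge2$. If the $\pi_{ij}$ with $i\ge2$ are independent and uniform, each such $\kappa(u,v)$ is a sum of $p$ independent uniform signs. By Hoeffding's inequality, the choice is good with probability at least $1-2p^5e^{-p/8}\ge\frac12$. We consider only good choices.

In $V_0$ and $V_1$, call the four points of $\{0,1\}^2$ *anchors*. For $i,b\in\{0,1\}$, choose a set of

$$m_{ib}=10(2i+b+1)$$

coefficients $\gamma$, with the two sets for each $i$ disjoint. For $\gamma$ in the set indexed by $(i,b)$, let the permutation attached to $x_2+\gamma x_1$ in $V_i$ exchange $\gamma b$ and $\gamma b+1$. The two corresponding lines pass through the anchors $(b,0)$ and $(b,1)$. Call them *marked*. All other permutations $\pi_{0j},\pi_{1j}$ are the identity. Each of the two planes thus uses at most 70 transpositions.

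**Anchors receive unique colors.** Consider $u=(i,x)$ and $v=(i,x')$ with $i\le1$. Without the transpositions, $\kappa(u,v)$ would be $\chi(x_1'-x_1)$ if $x_1\ne x_1'$, and $p\chi(x_2'-x_2)$ otherwise. Each transposition changes the sign of at most one summand.

Hence $|\kappa|\le141$ if $x_1\ne x'_1$. If $x_1=x'_1$ and $u\ne v$, then $|\kappa|=p-2\varphi(u,v)>p/2$, where $\varphi(u,v)\le70$ counts the changed signs.

The color of any node $u$ determines

$$\Phi(u)=\sum_{v:\ |\kappa(u,v)|>p/2}\frac{p-|\kappa(u,v)|}{2},$$

where $v$ ranges over the plane of $u$. This is zero outside $V_0\cup V_1$. Inside, it is the sum of $\varphi(u,v)$ over the nodes $v\ne u$ with $x'_1=x_1$.

Consider the contribution of one transposition $(r\ r')$. Along these nodes $v$, its linear form takes every value other than its value at $x$, once each.

- If the value at $x$ is neither $r$ nor $r'$, at most two signs change.
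- If it is $r$, the sign changes at $r'$ and at those $z\ne r,r'$ with $\chi(z-r)\ne\chi(z-r')$. The identity $\sum_z\chi((z-r)(z-r'))=-1$ shows that there are $(p-1)/2$ such $z$. The case of $r'$ is the same.

Consequently

$$0\le\Phi(u)-\frac{p+1}2\,\nu(u)\le140,$$

where $\nu(u)$ is the number of marked lines through $u$. So the color of $u$ determines $\nu(u)$.

A non-anchor has $\nu\le4$. An anchor of $V_i$ with $x_1=b$ has $m_{ib}\le\nu\le m_{ib}+2$. Thus each of the four pairs of anchors is separated from all other nodes. The two anchors $u,v$ of a pair are separated from each other because $\kappa(u,v)=-\kappa(v,u)\neq0$.

**All nodes receive unique colors.** Call a set of nodes *definable* if it is a union of stable node color classes. Call a node *fixed* if its singleton is definable. Definable sets are closed under intersection and under taking neighborhoods in any relation determined by pair colors. Let $N$ denote the neighborhood in label 1.

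Let $u\ne v$ and $w$ be fixed nodes of $V_i$. By (b), the nonempty set $N(u)\cap N(v)$ lies in a single plane $V_j$. So both $V_i$ and $V_j$ are definable, and hence so is

$$N(N(w)\cap V_j)\cap V_i.$$

This is the line through $w$ parallel to $uv$. If $u,v,w$ are not collinear, intersecting two such lines shows that $v+w-u$ is fixed.

This rule extends a fixed unit square to each adjacent unit square. Since the anchors are fixed and $p$ is prime, all of $V_0$ and $V_1$ is fixed.

For a node $(j,y)$ with $j\ge2$, its neighbors in $V_0$ determine $j$ and $\lambda_{j0}(y)$. Its neighbors in $V_1$ determine $\lambda_{j1}(y)$. By (a), this node is fixed too. A pair color determines the colors of both endpoints, so all $n^2$ pair colors are distinct. Two such graphs with the same multiset of colors are isomorphic, by matching equally colored nodes. This proves part 2.

**Number of graphs.** By averaging, we can fix all permutations other than the $\pi_{ij}$ with $2\le i<j$ so that at least half of the remaining choices are good. Different choices give different sets of label-1 edges. We obtain at least $\frac12(p!)^{p(p-1)/2}$ graphs.

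An isomorphism between two of them maps planes to planes, by (6). It maps lines to lines, since the lines of $V_i$ are the sets $N(w)\cap V_i$ with $w\notin V_i$. On each plane it is determined by its action on two parallel classes. So an isomorphism class contains at most

$$(p+2)!\,\big((p+1)\,p!\big)^{2(p+2)}=2^{O(p^2\log p)}$$

of the graphs. There are therefore $2^{\Omega(p^3\log p)}=n^{\Omega(n)}$ classes.

**Removing the labels.** Let $P$ be the $2\times2$ exchange matrix, and consider the unlabeled graph on $2n$ nodes with adjacency matrix $A=A_1\otimes P+A_2\otimes I$. By Lemmas A.1 and A.2, it has at most ten $d$-JWL colors. We have

$$A^2=(A_1^2+A_2^2)\otimes I+(A_1A_2+A_2A_1)\otimes P.$$

Entries of $A_2^2$ are at least $p(p-1)^2/4$ across planes and at least $p^2(p-3)/4$ within a plane. All of them exceed $p^2$. By (6), the entries of $A^2$ above $p^2$ have indicator $J\otimes I$, and the zero entries have indicator $I\otimes P$.

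The coherent closure of $A$ thus contains $A_2\otimes I$, $A_1\otimes P$ and $I\otimes J$. Hence it contains $X\otimes J$ for every $X$ in the coherent closure of $A_1,A_2$. Its dimension is at least $n^2=(2n)^2/4$. ∎

### B.2 Proof of Theorem 3.2

Start with $S_5^\varepsilon$ and its labels $1,\dots,5$. Give label 6 to the color $e_1+e_2$ and label 7 to $e_1+e_2+e_3$. Let $Z=Z_1\oplus\dots\oplus Z_7$, where $Z_i=\mathbb F_2^{i+4}$.

Define an unlabeled graph $H^\varepsilon$ on the pairs $(u,x)$, where $u$ is a node of $S_5^\varepsilon$ and $x\in Z$. Join distinct nodes $(u,x),(v,y)$ if $u=v$, or if $\{u,v\}$ has label $i$ and $x+y\in Z_i$. In the second case, call the edge of *type $i$*. By Lemmas A.1–A.3, no symmetrized network distinguishes $H^+$ from $H^-$.

An edge of type $i$ has $2(|Z_i|-1)$ common neighbors lying over $u$ or $v$. It has at most one over each of the other 30 nodes $w$. Indeed, $\{u,w\}$ and $\{w,v\}$ cannot have the same label, since $u$ and $v$ have different coordinates in $\mathbb F_2^4$, and cosets of different $Z_j$ share at most one point.

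The number of triangles on this edge therefore lies in $[2^{i+5}-2,\ 2^{i+5}+28]$. These intervals are disjoint, and an edge with $u=v$ lies in at least $|Z|-2$ triangles. So one iteration of 1-DRFWL(2) determines the indicator matrices $L_1,\dots,L_7$ of the types.

Three more iterations compute

$$X=(L_1L_2)\circ L_6,\qquad Y=(XL_3)\circ L_7,\qquad (YL_4)\circ L_5.$$

A nonzero entry of the last matrix projects to a closed walk reading $12345$. By (3) and (4), there is no such entry for $\varepsilon=-1$. For $\varepsilon=+1$, such a walk exists and lifts, together with both chords, to the nodes with $Z$-coordinate $0$. So the test distinguishes the two graphs. ∎

## C Proofs of theorems in Section 4

### C.1 Lemmas for the positive results

Call a symmetric matrix function of the graph *computable* if it vanishes on pairs at distance more than $d$ and its other entries are determined by the stable $d$-JWL colors. A node function $f$ is computable if its diagonal matrix $D_f$ is. The sum of a computable node function is determined at graph level.

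The matrices $I$ and $A_a$ are computable, and so is the indicator $J_d$ of distance at most $d$. Computable matrices are closed under linear combinations, under $\circ$, and under

$$X*Y:=J_d\circ(XY+YX).$$

The last claim holds because the summand of $(XY+YX)(u,v)$ at $w$ is a symmetric function of the colors of $(u,w)$ and $(w,v)$.

**Lemma C.1.** *If $X,Y,Z,f,g$ are computable, then so are*

$$u\mapsto\sum_vX(u,v)f(v)\qquad\text{and}\qquad u\mapsto\sum_{v,w}X(u,v)f(v)Y(v,w)g(w)Z(w,u).$$

*In particular, $\hom(F,u)$ is computable for every labeled rooted triangular cactus $F$.*

*Proof.* For $f=g=1$, the two functions are $\frac12\operatorname{diag}(X*J_d)$ and

$$\operatorname{diag}(XYZ)=\tfrac14\operatorname{diag}\big((X*Y)*Z+(Y*Z)*X-(X*Z)*Y\big).$$

The truncations do not affect this diagonal, since the outer factor vanishes beyond distance $d$. For general weights, substitute

$$X(u,v)f(v)=(X*D_f)(u,v)-f(u)X(u,v),$$

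and similarly for $g(w)Z(w,u)$. The last assertion follows by induction on the blocks, multiplying the counts of branches that meet at a node. ∎

A *Jordan polynomial* is built from variables by linear combinations and the operation $XY+YX$. **Cohn's theorem** [4] states that if $W$ is a word in at most three noncommuting variables and $W^*$ is its reversal, then $W+W^*$ is a Jordan polynomial over $\mathbb Q$.

Say that a matrix has *reach* $r$ if it vanishes on pairs at distance more than $r$.

**Lemma C.2.** *Let $X_1,\dots,X_m$ be computable, with reaches summing to at most $2d+1$.*

1. *If the list contains at most three distinct matrices, then $\operatorname{diag}(X_1\cdots X_m)$ is computable.*
2. *If $X_2,\dots,X_m$ contains at most three distinct matrices, then $\operatorname{tr}(X_1\cdots X_m)$ is determined at graph level.*

*Proof.* For part 1, take $W=X_1\cdots X_m$ and $Q=W+W^*$. For part 2, take $W=X_2\cdots X_m$ and $Q=X_1(W+W^*)+(W+W^*)X_1$. The required quantities are $\frac12\operatorname{diag}(Q)$ and $\frac14\operatorname{tr}(Q)$.

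By Cohn's theorem, $Q$ is a Jordan polynomial. Taking homogeneous components, we may assume that each of its monomials uses exactly the factors $X_1,\dots,X_m$.

Evaluate this polynomial using $*$. A nonzero term in the expansion of a diagonal entry involves nodes lying on a closed walk of length at most $2d+1$. Any two of them are within distance $d$. So no such term is removed by truncation, and $\operatorname{diag}(Q)$ is computable. ∎

By Möbius inversion (see [5]),

$$C_\omega(u)=\sum_\rho\mu(\rho)\hom(F_\omega/\rho,u),\qquad\mu(\rho)=\prod_{R\in\rho}(-1)^{|R|-1}(|R|-1)!.\tag{7}$$

Here $F_\omega$ is the rooted labeled cycle, and $\rho$ ranges over the partitions of its nodes. Quotients with a loop, or with two labels on one pair, contribute zero. Parallel edges with the same label are merged.

Write $\Theta(l_1,l_2,\dots)$ for the graph consisting of two nodes joined by internally disjoint paths of the given lengths. The diamond is $\Theta(1,2,2)$.

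**Lemma C.3.** *A loopless quotient $H$ of a $k$-cycle with $k\le7$ is one of the following:*

1. *a triangular cactus;*
2. *a cycle of length at least 4 with at most one further block, which is an edge or a triangle;*
3. *the diamond, with $k\ge6$, or one of $\Theta(1,2,3)$ and $\Theta(1,2,2,2)$, with $k=7$.*

*For $k\le5$, every proper loopless quotient is a triangular cactus.*

*Proof.* A closed $k$-walk covers the edges of $H$. It restricts to a closed covering walk of each block, and the lengths of these walks sum to $k$. An edge needs length at least 2, and a cycle needs at least its own length. If all blocks are edges or cycles, we are therefore in case 1 or 2.

Any other block has at least four nodes. Its walk repeats at least two different nodes, since a sole repeated node would be a cut node. So the walk has length at least 6, the block is all of $H$, and $H$ has at most $k-2$ nodes.

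If $H$ has four nodes, it is the diamond, because covering $K_4$ takes eight steps. If it has five, then $k=7$ and exactly two nodes occur twice. They alternate along the walk, as otherwise one is a cut node. The four segments between them have lengths $(1,1,2,3)$ or $(1,2,2,2)$, since $(1,1,1,4)$ gives a cycle. This is case 3.

For $k\le5$, the only remaining candidate for a proper quotient outside case 1 is a 4-cycle covered by a closed 5-walk. Parity rules this out. ∎

### C.2 Proof of Theorem 4.1

**Positive results for $k\le5$.** Triangles are covered by Lemma C.1. For $k=4,5$, the condition $k\le3d$ gives $k\le2d+1$. By (7) and Lemmas C.1 and C.3, only the term $\operatorname{diag}(A_{a_1}\cdots A_{a_k})$ needs attention.

With at most three labels, Lemma C.2(1) computes it. At graph level, Lemma C.2(2) handles every word of length 4. It also handles words of length 5 with exactly four labels: some label occurs once, and we rotate it to the front of the trace.

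**Positive results for $q=1$ and $k=6,7$.** Let $A$ be the adjacency matrix. The powers $A^j$ with $j\le d$ are computable. We check the cases of Lemma C.3, the first being Lemma C.1.

In case 2, suppose first that $d=2$ and $H$ is the 6-cycle. Then Lemma C.1 computes $\operatorname{diag}(A^2A^2A^2)$. Otherwise the long cycle has length at most $2d+1$. If the root is on it, the count is $\operatorname{diag}(A^iD_fA^j)$, where $f$ counts the additional block, or $f=1$ if there is none. Lemma C.2 applies. If the root is off the long cycle, use the count of that cycle as a node weight in Lemma C.1.

In case 3, the root lies on a path of length at least 2 and splits it into $i$ and $j$ edges. The count is $\operatorname{diag}(A^iYA^j)$, where $Y$ is the entrywise product of the powers of $A$ given by the other paths. All these exponents are at most $d$, so $Y$ is computable. It has reach 1, and Lemma C.2 applies.

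**Positive results for $d$-DRFWL(2).** The ordered test computes $J_d\circ(XY)$ directly. So it evaluates the preceding formulas with powers of $A$ replaced by arbitrary products of label matrices. The truncation arguments are unchanged, and Cohn's theorem is not needed.

**Negative results for $k>3d$ or $k\ge8$.** For $k>3d$, $d$-DRFWL(2) does not distinguish two $k$-cycles from one $2k$-cycle [18, Appendix B.2]. For $k\ge8$, FWL(2) does not count unlabeled $k$-cycles [1]. The $d$-JWL test is no stronger than either.

**Negative results for four and five labels.** Let $s\in\{4,5\}$ and $k\ge s$. Choose $t_1,\dots,t_k\in\mathbb F_2^{k-1}$ whose only linear relation is that their sum is zero. Apply Lemma A.2 to $S_s^\varepsilon$. Give label $i$ to the color $((i,+),t_i)$ for $i\le s$. Also give label 1 to $(\alpha,t_j)$ for every diagonal color $\alpha$ and every $j>s$.

Let $\omega=1^{k-s+1}2\cdots s$. A closed walk reading $\omega$ uses $t_2$ exactly once, so it uses every $t_j$ exactly once. Its nodes are then distinct, and

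$$C_\omega((u,x))=(k-s+1)!\;C_{12\cdots s}(u).\tag{8}$$

By (3), (4) and Lemma A.1, $d$-JWL fails at node level for $q\ge4$ and all $k\ge4$. It fails at graph level for $q\ge5$ and all $k\ge5$.

**Negative results for two labels.** Let $k\in\{6,7\}$ and $\omega=b^{k-4}a^4$. In the graphs $G^\varepsilon$ of Appendix A.3, replace every node by $N=2^m$ nonadjacent copies, keeping the labels between copies. By Lemmas A.1, A.2 and A.4, the resulting graphs are $d$-JWL equivalent.

This replacement multiplies $\hom(H,\cdot)$ by $N^{|V(H)|}$. By (7), the total $\sum_uC_\omega(u)$ is a polynomial in $N$. It suffices to show that its coefficient of $N^4$ depends on $\varepsilon$.

A quotient with four nodes is a triangular cactus, a 4-cycle or a diamond. The first two kinds have equal counts in $G^+$ and $G^-$, by Lemmas C.1 and C.2 applied with $d=2$.

Suppose that in a diamond, one of the two 2-paths between the ends of the chord has equal labels. Its count is then the sum of the entries of $X\circ Y^2\circ(ZZ')$ for some label matrices $X,Y,Z,Z'$. Since $X\circ Y^2$ is symmetric, we may replace $ZZ'$ by $\frac12(ZZ'+Z'Z)$. These counts are also equal.

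In every remaining diamond, both 2-paths have one $a$-edge and one $b$-edge. The edges of each label form a connected subgraph, because they are the image of a path. If the outer cycle alternated between the labels, the label absent from the chord would form two disjoint edges. So the two outer $b$-edges meet at an end of the chord. The chord has label $a$, since a walk with at most three edges cannot cover a star with three leaves. Thus the quotient is the diamond counted by $\mathrm{cis}$.

This quotient does occur. Let $uv$ be the chord and let $ux,uy$ be the $b$-edges. The closed walks

$$x,u,y,v,u,v,x\qquad\text{and}\qquad x,u,y,u,v,y,v,x$$

read $b^2a^4$ and $b^3a^4$.

All partitions with four parts have Möbius coefficients of the same sign. So the two coefficients of $N^4$ differ by a nonzero multiple of $\mathrm{cis}(G^+)-\mathrm{cis}(G^-)$, which is nonzero by (5). For some $N=2^m$ the cycle counts therefore differ. Counting fails at graph level, and hence also at node level. ∎

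### C.3 Proof of Theorem 4.2

For $k\ge5$, use (8) with $s=5$. The configurations are strongly similar, so Lemma A.1 gives failure at both levels.

For $k\le4$, a symmetrized network can simulate $d$-JWL. By (7) and Lemmas C.1 and C.3, it remains to obtain $\operatorname{diag}(X_1X_2X_3X_4)$ for label matrices $X_i$.

In its first layer, the network can also store the symmetric matrix $Y+Y^{\mathsf T}$, where $Y=(X_1X_2)\circ(X_4X_3)$. Its row sums are

$$\operatorname{diag}(X_1X_2X_3X_4)+\operatorname{diag}(X_2X_1X_4X_3).$$

The difference of these two terms is

$$\operatorname{diag}\big((X_1*X_2)X_3X_4\big)-\operatorname{diag}\big(X_2X_1(X_3*X_4)\big),$$

because $d\ge2$. Lemma C.1 computes this difference, so each term is determined. ∎

### C.4 Proof of Theorem 4.3

Lemmas C.1 and C.2(2) give the positive results. For the negative results, we transfer counterexamples from a minor $F_0$ of $F$.

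Suppose each edge $e$ of $F_0$ is assigned a union $R_e$ of color classes, in two similar configurations on $\Omega$. A *solution* is a map $V(F_0)\to\Omega$ that sends each edge $e$ into $R_e$.

Since $F$ is connected, its nodes can be partitioned into connected parts indexed by $V(F_0)$, with one edge of $F$ chosen to represent each edge of $F_0$. Give each chosen edge its relation $R_e$. Give edges inside a part the identity relation, and all other edges the relation $\Omega^2$.

Label each edge of $F$ by its own name. On $\Omega\times\mathbb F_2^{V(F)}$, give the pair $((u,x),(v,y))$ the label $e=\{i,j\}$ when $(u,v)\in R_e$ and $x+y$ is the indicator vector of $\{i,j\}$. These are simple labeled graphs, to which Lemmas A.1 and A.2 apply.

In a homomorphism from $F$, the second coordinate of the root forces all other second coordinates, consistently. The first coordinate is constant on each part and gives a solution. Hence, once the second coordinate of the root is fixed, homomorphisms correspond bijectively to solutions.

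Now suppose $F$ is not a triangular cactus. Then it has a 4-cycle minor. Number the edges of this minor starting at the part containing the root, and use the relations $(i,+)$ of $S_4^\varepsilon$. Equations (3) and (4) prove part 1.

If $F$ is also not the 4-cycle, it has a cycle of length at least 5, a 4-cycle with a chord, or a 4-cycle with an edge leaving it. So one of the following minors applies.

- **The 5-cycle.** The relations $(i,+)$ of $S_5^\varepsilon$ give 32 solutions for $\varepsilon=+1$ and none for $\varepsilon=-1$.
- **The diamond.** The relations $A,B$ of $T^\varepsilon$ give $\mathrm{cis}(G^\varepsilon)$ solutions. These numbers differ by (5).
- **The 4-cycle with a pendant edge.** Use the relations $(i,+)$ of $S_4^\varepsilon$ around the cycle, starting at the node of degree three. On the pendant edge, use the diagonal color with $\Gamma(x,x)=1$. By (3) and (4), there are no solutions for $\varepsilon=+1$ and eight for $\varepsilon=-1$.

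This proves part 2. ∎

### C.5 Proof of Proposition 4.4

Let $G\times H$ be the graph whose matrix for each label is the Kronecker product of the corresponding matrices of $G$ and $H$. Then $\hom(F,G\times H)=\hom(F,G)\hom(F,H)$. Any equivalence defined by homomorphism counts is therefore preserved by products with a fixed graph.

The graphs $G^+$ and $G^-$ of Appendix A.3 are $d$-JWL equivalent. The test determines $\mathrm{cis}+\mathrm{trans}$, since this is half the sum of the entries of $A\circ(A*B)\circ(A*B)$. By (5), its value on $G^+\times G^+$ is $36^2\cdot1800$, and its value on $G^-\times G^+$ is $36^2\cdot1152$. So $d$-JWL equivalence is not preserved by products. ∎
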